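# MLP stop beating VC-bounds when input noise exceeds the inverse width.

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst case learning curves are studied for MLP with $n\ge2$ inputs and $H$ hard threshold units in the first hidden layer, when the inputs carry Gaussian noise of relative amplitude $\sigma$. For inputs close enough to a polynomial curve, $O(nH)$ examples are known to suffice, although the VC-bound asks for order $nH\log H$. It is shown that the critical noise level for any such effect is $H^{-1+o(1)}$, whatever the dimension. If $\sigma=H^{-s}$ with $s<1$, the VC-bound for one hidden layer has the correct order for *every* signal distribution. If $s>1$, there are signals for which $O(nH)$ examples suffice. The polynomial curve itself is much more fragile: its transition occurs at $\sigma^{1/n}\approx1/H$.

## 1 Introduction

A *multilayer perceptron* (MLP) with one hidden layer of $H$ threshold units and $w=nH$ input connections has VC-dimension $O(w\log H)$ [3], so any consistent hypothesis generalises after $O(w\log H)$ examples [4]. The logarithm cannot be removed from the VC-dimension, but the constructions showing this, for this and related architectures, use specially arranged points [18, 14, 8]. Other samples are much harder to shatter [12]. Kowalczyk and Ferrá [13] showed that the difference matters for learning. On a polynomial curve an MLP computes piecewise constant functions with at most $w$ discontinuities. For a constant target, its worst case error after $\alpha w$ examples therefore tends to

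$$\frac1{2\alpha}\,(1+\ln 2\alpha)\qquad(\alpha\ge1/2),\tag{1}$$

while the VC-bound tends to 1. They extended this by continuity to distributions on $\mathbf R^n$ lying near the curve, without saying how near.

How much noise does this phenomenon survive? Could a better choice of distribution survive more? In this paper we answer both questions. For the polynomial curve, the bound (1) persists if $H\sigma^{1/n}\to0$, and the limiting curve is identically 1 if $H\sigma^{1/n}\to\infty$ (Claim 3). A union of many short random arcs is far more robust. It achieves (1) under any noise superpolynomially small in $H$, and achieves $O(\alpha^{-1}\ln^3\alpha)$ under noise $H^{-s}$ for any $s>1$ (Claim 2). The exponent 1 cannot be improved: for every distribution the error stays near 1 until there are order $w\log(\sigma H)$ examples, when $1/H\ll\sigma\le1$ (Claim 1). No relation between $n$ and $H$ is assumed.

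As far as we know, lower bounds valid for all such distributions were previously of order $w$ only, as obtained from Baum's covering of $n$ points by one thin slab [2]. Logarithmic factors have been predicted by replica calculations for particular architectures with isotropic inputs [1]. Noise injected *inside* a network is known to reduce capacity bounds [10]. Here the hypothesis sees the noisy input, and the effect is the opposite.

The proofs borrow three ideas. The comparison of thin and thick strips by near-orthogonality goes back to Roth [17] (see also [7]). Frieze [11] strengthened a weak second moment bound by concentration. Random sets meeting every tube in few points were studied by Carbery [6].

## 2 Overview of the formalism

Let $\theta(u)=1$ for $u\ge0$ and $\theta(u)=0$ otherwise. For $n\ge2$ and $w=nH$, let $MLP^n(w)$ be the class of functions

$$x\mapsto\Phi\big(\theta(a_1\cdot x+b_1),\dots,\theta(a_H\cdot x+b_H)\big),$$

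where $\Phi$ is an arbitrary Boolean function. Let $MLP^n_1(w)$ be the subclass in which $\Phi$ is a threshold function. The *hypothesis space* may be any class between these two. All lower bounds are proved for the smaller class and all upper bounds for the larger.

The input is $x=z+\sigma g$, where $\sigma>0$ and the standard Gaussian vector $g$ is independent of the *signal* $z$. The signal is *normalised* if $\mathbf E|z|^2\le n$. We write $\mu$ for the law of $x$, and also for the law of the *extended input* $\omega=(z,g)$. As in (1), the target is the constant 1, and *the learning curve* is

$$\epsilon^{wc}(m)\stackrel{def}{=}\mathbf E\,\sup\{\mu(h=0)\;;\;h(x_1)=\dots=h(x_m)=1\},$$

where $h$ ranges over the hypothesis space and the $x_i$ are independent inputs.[^1]

### 2.1 Thermodynamic limit

We consider sequences of such systems with $H\to\infty$. The dimension $n$, the noise level and the signal may vary with $H$. We set

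$$\epsilon^{wc}_\infty(\alpha)\stackrel{def}{=}\limsup\epsilon^{wc}(\lfloor\alpha w\rfloor).$$

Let $\Psi(u)=u(1-\ln u)$ for $0<u\le1$ and $\Psi(u)=1$ for $u>1$. Then (1) equals $\Psi(1/(2\alpha))$. The letters $C$ and $c$ denote positive constants which may change from line to line.

### 2.2 Covering by slabs

A *slab* is a set $\{b\le a\cdot x\le b'\}$. Its indicator is $\theta(a\cdot x-b)+\theta(b'-a\cdot x)-1$, so a union of at most $H/2$ slabs belongs to $MLP_1^n(w)$. Lower bounds on the learning curve thus follow from covering the sample by slabs of small total measure.

Fix $\varepsilon\in(0,1)$, let $H\ge4$, and put $T=\lfloor H/4\rfloor$ and $v=\varepsilon/T$. A random pair $S\subset\tilde S$ of sets of extended inputs is called *$(R,d,\gamma,\beta)$-regular* if the following hold.

**(A)** $S$ lies in a slab of measure at most $v$, and $\mu(\tilde S)\le Rv$.

**(B)** $\Pr(\omega\in\tilde S)\ge\gamma Rv$ for all $\omega$ in a set $\Omega_0$ of measure at least $1-\beta$.

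**(C)** With $\psi=1_S-R^{-1}1_{\tilde S}$, every measurable $F$ with values in $[0,1]$ satisfies

$$\Pr\Big(\Big|\int F\psi\,d\mu\Big|>v/R\Big)\le R^{-d}.$$

**Theorem 1** *For all $\varepsilon,\gamma\in(0,1)$ there are $c>0$ and $R_0$ with the following property. If an $(R,d,\gamma,\beta)$-regular pair exists with $R\ge R_0$ and $1\le d\le n$, then*

$$\epsilon^{wc}(m)\ge1-2\varepsilon\qquad\text{for }\ m\le\min\Big(cTd\ln R,\ \frac{\varepsilon Tn}{2\beta}\Big).$$

**Proof.** Hyperplanes are slabs of measure zero, and $T$ of them cover any $Tn$ points. So we may assume $m>T$. Let $Y$ be the least number of sample points in $\Omega_0$ left uncovered by $T$ slabs, each of measure at most $v$. It suffices to prove $\mathbf EY\le\varepsilon Tn/2$. Indeed, by Markov's inequality, at most $Tn$ points in all then remain with probability at least $1-\varepsilon$, and hyperplanes cover these. The resulting hypothesis has error at least $1-\varepsilon$.

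Put $r=\lfloor\gamma\varepsilon R/2\rfloor$ and $p=1-(1-1/R)^r$, so that $p\ge\gamma\varepsilon/4$ for large $R$. Let $W=(S_j,\tilde S_j)_{j\le T}$ consist of independent copies of the pair. For $\omega\in\Omega_0$, call an index *effective* if it is among the first $r$ indices $i$ with $\omega\in\tilde S_i$. Let $N_j(\omega)$ count the effective indices $i\le j$.

Set $V_j(\omega)=0$ if $\omega\in S_i$ for some effective $i\le j$, and $V_j(\omega)=(1-1/R)^{r-N_j}$ otherwise. Outside $\Omega_0$ set $V_j=1-p$. Then $V_j=V_{j-1}-G_j\psi_j$, where $G_j=V_{j-1}/(1-1/R)$ on $\Omega_0\cap\{N_{j-1}<r\}$ and $G_j=0$ elsewhere. Thus

$$1-V_T=p+\sum_{j\le T}G_j\psi_j,\tag{2}$$

where $0\le G_j\le1$ and $G_j$ depends only on the first $j-1$ pairs.

Let $F_W$ equal 0 on $\Omega_0\cap\{N_T<r\}$ and $1-V_T$ elsewhere. A point of $\Omega_0$ with $F_W>0$ lies in some $S_j$. Hence the random variable $Z=\mathbf E_W\prod_{i\le m}F_W(\omega_i)$ can be positive only if $Y=0$.

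By (A), $|\int F\psi\,d\mu|\le v$ whenever $0\le F\le1$. By (B) and Chernoff's bound, $\Pr(N_T<r)\le e^{-\gamma\varepsilon R/8}\le1/R$ at each point of $\Omega_0$. So (2) and (C) give $\mathbf E\int F_W\,d\mu\ge p-3/R$. By Jensen's inequality, $\mathbf EZ\ge(p-3/R)^m$.

For the second moment, expose an independent copy $W'$ and then $W$, one pair at a time. Apply (C) first to the functions $G'_j$ and then to $F_{W'}G_j$. The number $U$ of steps at which the event in (C) occurs is dominated by a binomial variable with parameters $2T$ and $R^{-d}$. Using (2) twice,

$$\int F_WF_{W'}\,d\mu\le p^2+2/R+vU.$$

Take $c=(\gamma\varepsilon)^2/32$, so that $e^{mv/p^2}\le R^{d/2}$. Then

$$\mathbf EZ^2\le p^{2m}e^{2m/(p^2R)}\,\mathbf Ee^{mvU/p^2}\le p^{2m}\exp\Big(\frac{2m}{p^2R}+\frac{2T}{\sqrt R}\Big).$$

For large $R$ we get $\Pr(Y=0)\ge(\mathbf EZ)^2/\mathbf EZ^2\ge e^{-3m/\sqrt R}$.

Changing one sample point changes $Y$ by at most 1, so McDiarmid's inequality [16] gives $\Pr(Y=0)\le e^{-2(\mathbf EY)^2/m}$. Therefore $\mathbf EY\le2mR^{-1/4}$, which is at most $\varepsilon Tn/2$ for large $R$. $\square$

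### 2.3 Reduction to piecewise constant functions

A $k\times n$ standard Gaussian matrix has norm above $\sqrt n+\sqrt k+s$ with probability at most $e^{-s^2/2}$ [9]. This has the following consequence.

**(G)** *Take at most $nH^2$ independent standard Gaussian vectors $g_i$. With probability tending to 1, every unit vector $a$ satisfies $|a\cdot g_i|>\ln H$ for at most $n/\ln H$ indices.*

Otherwise some $k=\lfloor n/\ln H\rfloor+1$ of the vectors form a matrix of norm at least $\sqrt k\ln H$. For large $H$ this has probability at most $\big(eH^2\ln H\cdot e^{-(\ln H)^2/8}\big)^k\to0$.

Now let $z=f(t)$, where $t$ is uniform on $[0,1)$ and $f$ is polynomial on each of $B$ equal subintervals, called *pieces*. For a unit vector $a$ and real $b$, put $p=a\cdot f+b$. Given $\tau>0$, we call $\{t\,;\,|p(t)|\le\tau\}$ the *fuzzy set* of $(a,b)$.

**Theorem 2** *Let $B\le(\kappa_0+o(1))w$, and let either $\tau\ge\sigma\ln H$ or $\tau/(\sigma\sqrt n)\to\infty$. Suppose that for every $(a,b)$ one can discard pieces of total length at most $(\zeta+o(1))/H$ so that:*

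*(i) the fuzzy set within the retained pieces has length $o(1/H)$;*

*(ii) the retained pieces meeting the fuzzy set split into at most $(\kappa+o(1))n$ intervals on which $p$ is strictly monotone.*

*Here $\kappa>0$ and $\kappa_0,\zeta\ge0$ are constants, and the estimates are uniform in $(a,b)$. Then*

$$\epsilon^{wc}_\infty(\alpha)\le\zeta+\Psi\Big(\frac{\kappa+\kappa_0}{2\alpha}\Big).$$

**Proof.** The sample values $t_1,\dots,t_m$, with $m=\lfloor\alpha w\rfloor$, cut $[0,1)$ into $m+1$ *spacings*. Take a consistent hypothesis $h$ and normalise its non-constant hidden units to $|a|=1$. Call a sample point *bad* if $\sigma|a\cdot g_i|>\tau$ for some unit, or if it is an endpoint of a spacing contained in the retained fuzzy set of some unit. Call it *good* otherwise.

With probability tending to 1 there are $o(m)$ bad points, uniformly in $h$. For the first kind, use (G) or Markov's inequality for $|g_i|^2$, according to the assumption on $\tau$. For the second kind, the spacings concerned have total length $o(1)$ by (i). Also, the expected number of spacings shorter than $\eta/m$ is at most $\eta(m+1)$, and we may let $\eta\to0$ slowly.

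Fix a unit and a retained piece. Label each non-fuzzy $t$ by $\theta(p(t))$, and each good $t_i$ by the actual output of the unit at $x_i$. The two rules agree where both apply. If the piece misses the fuzzy set, the labels are constant.

On an interval where $p$ is monotone, the fuzzy set is an interval containing at most one good point. The labels there are thus monotone in the same direction as $p$. Directions alternate between maximal such intervals, so on a piece with $k$ of them the labels change at most $k$ times. Extend them to a step function with no further changes.

Apply $\Phi$ to these $H$ step functions. Set the result to 1 at bad points and on every piece discarded for some unit. We obtain a function $\tilde h$ on $[0,1)$ which equals 1 at all $t_i$ and changes value at most $(\kappa+\kappa_0+o(1))w$ times. Its zero set lies within $j=(\kappa+\kappa_0+o(1))w/2$ spacings. For $j\le m+1$, the $j$ largest spacings have expected total length [15]

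$$\frac j{m+1}\Big(1+\sum_{i=j+1}^{m+1}\frac1i\Big)=\Psi(j/m)+o(1).$$

For a fresh input, the probability that $\sigma|a\cdot g|>\tau$ for some unit is $o(1)$. Hence $h(x)=\tilde h(t)$ except with probability $\zeta+o(1)$. $\square$

## 3 Main results: applications of the formalism

### 3.1 VC-bounds under noise

**Claim 1.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $K_0$ such that, for every $n\ge2$ and every normalised signal, if $K\stackrel{def}{=}H\min(\sigma,1)\ge K_0$ then*

$$\epsilon^{wc}(m)\ge1-2\varepsilon\qquad\text{for all }\ m\le c\,w\ln K.$$

*In particular, $\epsilon^{wc}_\infty\equiv1$ whenever $\sigma H\to\infty$.*

We build the regular pair in a form which will be used again in Section 3.3.

**Lemma 3** *Let $R$ be a sufficiently large integer, and let $L\ge1$ satisfy $Lv\le R^{-104}$. Let $\Pi$ be the orthogonal projection onto a subspace $E$ of dimension $d\ge2$, and let $z_0\in\mathbf R^n$. For any signal there is a random pair satisfying (A) and (C) such that $\Pr(\omega\in\tilde S)\ge Rv/16$ for all $\omega$ with*

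$$|\Pi(z-z_0)|\le L\sigma\sqrt d,\tag{3}$$

*apart from a set of measure at most $1/R$.*

**Proof.** Put $h_0=R^{-100}$, $\Lambda=2\sqrt{\ln R}$ and $Q=1/\lceil2/(Rv)\rceil$, so that $Rv/4\le Q\le Rv/2$. Choose a uniformly random unit vector $a\in E$. Cut the real line into $1/Q$ intervals, called *parents*, each of mass $Q$ under the law of $a\cdot x$. Choose a parent $\tilde I$ uniformly. If it is *short*, meaning of length at most $\sigma h_0$, cut it into $R$ parts of equal length and choose one part $I$ uniformly.

If $\tilde I$ is not short, or $I$ has mass above $v$, let $S=\tilde S=\emptyset$. Otherwise write $\tilde I_z=(\tilde I-a\cdot z)/\sigma$, define $I_z$ likewise, and set

$$\tilde S=\{a\cdot x\in\tilde I,\ \tilde I_z\subset[-\Lambda,\Lambda]\},\qquad S=\tilde S\cap\{a\cdot x\in I\}.$$

Property (A) is immediate.

*Coverage.* Consider $a$ and $\omega$ jointly. By Chebyshev's inequality, the probability that (3) holds and $|a\cdot(x-z_0)|>RL\sigma$ is at most $2/R^2$. At most $4RL/h_0$ long parents meet this window, and their total mass is at most $2/R^2$. Also $\Pr(|a\cdot g|>\Lambda-1)\le R^{-3/2}$.

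By Markov's inequality, apart from a set of measure $1/R$, each $\omega$ satisfying (3) lies in a short parent and has $|a\cdot g|\le\Lambda-1$ for at least half of the vectors $a$. Its parent is chosen with probability $Q$, and at least half of the parts of that parent have mass at most $v$. So $\Pr(\omega\in\tilde S)\ge Q/4\ge Rv/16$.

*Property (C).* Fix $F$ and $z$. For a short parent with $\tilde I_z\subset[-\Lambda,\Lambda]$ and a part $I$, put

$$D=\mathbf E_g\big[F(z,g)\,(1_{I_z}-R^{-1}1_{\tilde I_z})(a\cdot g)\big].$$

Then $|D|\le|\tilde I_z|$. Call $\tilde I_z$ *rough* if $|D|>R^{-5}|\tilde I_z|$ for some part $I$. For $h=2^{-i}h_0$ with $i\ge0$, let $\lambda_h(a)$ be the total length of the rough intervals whose lengths lie in $(h/2,h]$. If $\lambda_h(a)>0$, sum over these intervals and their witnessing parts to form

$$\chi_a=\lambda_h(a)^{-1}\sum\pm(1_{I_z}-R^{-1}1_{\tilde I_z}),$$

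with signs chosen so that $\mathbf E_g[F\chi_a(a\cdot g)]\ge R^{-5}$.

We have $\mathbf E\chi_a(a\cdot g)^2\le1/\lambda_h(a)$ and $\int|\chi_a|\le1$, and $\chi_a$ integrates to zero over each of its intervals. If the angle between $a$ and $a'$ has sine $s$, the joint density of $(a\cdot g,a'\cdot g)$ has partial derivatives bounded by $s^{-2}$. Hence

$$|\mathbf E\,\chi_a(a\cdot g)\chi_{a'}(a'\cdot g)|\le h/s^2.$$

Suppose $N$ directions have $\lambda_h\ge\lambda>0$ and pairwise sines at least $h^{1/4}$. The Cauchy–Schwarz inequality, applied to $F$ and the sum of their functions $\chi_a$, gives $N^2R^{-10}\le N/\lambda+N^2\sqrt h$. Thus $N\le2R^{10}/\lambda$.

The squared sine of the angle between $a$ and a fixed direction has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. So the sine is below $s$ with probability at most $s^{d-1}$. Taking a maximal family of directions as above, we get

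$$\Pr{}_a(\lambda_h\ge\lambda)\le2R^{10}\lambda^{-1}h^{(d-1)/4}.$$

Since $\lambda_h\in\{0\}\cup(h/2,2\Lambda]$, integration gives

$$\mathbf E_a\lambda_h\le2R^{10}h^{(d-1)/4}\big(1+\ln(4\Lambda/h)\big)\le R^{10}h^{(d-1)/5}.$$

Therefore $\mathbf E_a\sum_h\lambda_h\le8R^{10-20(d-1)}$ for every $z$.

For a non-empty pair, $\int F\psi\,d\mu$ is the integral of $D$ over those $z$ with $\tilde I_z\subset[-\Lambda,\Lambda]$. The Gaussian density exceeds $R^{-3}$ on this range, so the non-rough intervals contribute at most $R^{-2}Q\le v/(2R)$. Each parent is chosen with probability $Q$, so the rough intervals contribute at most $8QR^{10-20(d-1)}$ in expected absolute value. By Markov's inequality, their contribution exceeds $v/(2R)$ with probability at most $8R^{12-20(d-1)}\le R^{-d}$. $\square$

**Proof of Claim 1.** Take $E=\mathbf R^n$, $z_0=0$, $R=\lfloor K^{1/105}\rfloor$ and $L=\sqrt R/\min(\sigma,1)$. Then $Lv\le8\sqrt R/K\le R^{-104}$, and (3) fails with probability at most $1/R$. The pair of Lemma 3 is thus $(R,n,1/16,2/R)$-regular, and Theorem 1 applies. $\square$

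### 3.2 Piecewise polynomial curves

**Claim 2.** *Let $H\to\infty$, with $n\ge2$ varying arbitrarily.*

*(a) If $\sigma\le H^{-s}$ for a fixed $s>1$, there is a sequence of normalised signals for which*

$$\epsilon^{wc}_\infty(\alpha)\le C_s\,\frac{(1+\ln\alpha)^3}{\alpha}\qquad\text{for all }\alpha\ge1.$$

*(b) If $\ln(1/\sigma)/\ln H\to\infty$, there is a sequence of normalised signals for which $\epsilon^{wc}_\infty(\alpha)\le\Psi(1/(2\alpha))$ for all $\alpha>0$.*

**Proof.** Put $M=\ln H$, and let the integer $D\to\infty$ satisfy $D\le\frac12\sqrt{\ln M}$. We shall choose a number of pieces $B\in[w/\sqrt D,\,w]$, exponents $0=e_0<e_1<\dots<e_{D+1}$ with $e_1>1$, and a number $\bar e\ge1$. On the $j$-th piece, with local coordinate $y\in[0,1)$, define

$$f=\sum_{l=0}^DH^{-e_l}y^l\,\xi_{jl},$$

where the $\xi_{jl}$ are independent standard Gaussian vectors. Put $\tau=H^{-e_{D+1}}$.

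With probability at least $1/2$ the signal $f/2$ is normalised. We check (i) and (ii) for $f$ and $\tau$. Theorem 2 then applies to $f/2$ and $\tau/2$, provided that $\tau\ge2\sigma\ln H$.

*The order of a piece.* Given $(a,b)$, write $c_{jl}=a\cdot\xi_{jl}+b\,1_{l=0}$ for $l\le D$, and $c_{j,D+1}=1$. Discard every piece with $|a\cdot\xi_{jl}|>M$ for some $l$. By (G), these have total length $o(1/H)$. For a retained piece, let its *order* $k_j\in\{0,\dots,D+1\}$ be an index $l$ maximising $M^lH^{-e_l}|c_{jl}|$.

If $k=k_j\le D$, maximality gives, throughout the piece and with derivatives taken in $y$,

$$|p^{(k)}|/k!\ge H^{-e_k}|c_{jk}|\,(1-2^{D+1}/M)\ge M\tau/2.$$

So a piece of order 0 misses the fuzzy set, and a piece of order $1\le k\le D$ splits into at most $k$ intervals of strict monotonicity.

If the fuzzy set has relative length $\lambda$ in such a piece, its closure contains $k+1$ points at mutual distances at least $\lambda/k$. Their divided difference gives $M\tau/2\le(k+1)\tau(k/\lambda)^k$, whence $\lambda\le4De^{-4D}$. Since $B\ge w/\sqrt D$, condition (i) holds once all pieces of order $D+1$ are discarded and only $O(n)$ pieces of positive order remain.

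*A bound on the orders.* Put $u(k)=\sum_{l<k}\min(\bar e,e_k-e_l)$. We show that, with probability tending to 1, for all $(a,b)$ simultaneously,

$$\sum_{j:\,k_j\ge1}\big(u(k_j)-1-o(1)\big)\le(\bar e+4)\,n.\tag{4}$$

Let $\eta_{kl}=M^{D+2}H^{-\min(\bar e,\,e_k-e_l)}$. By maximality, a retained piece of order $k\ge1$ has $|c_{jl}|\le\eta_{kl}$ for all $l<k$. In particular, such pieces exist only if $|b|\le2M$. Define

$$\mathcal W(a,b)=\prod_{j=1}^B\Big(1+\frac1H\sum_{k=1}^{D+1}\prod_{l<k}\eta_{kl}^{-1}e^{-(c_{jl}/\eta_{kl})^2}\Big).$$

For fixed $(a,b)$, the $c_{jl}$ with $l\le D$ are independent Gaussians of unit variance. Each innermost factor has expectation at most 1, so $\mathbf E\mathcal W\le e^{(D+1)n}$.

The unit sphere has a $\varrho$-net with at most $2n(3/\varrho)^{n-1}$ points. Hence the pairs $(a,b)$ with $|b|\le2M$ have a net of mesh $H^{-\bar e-1}$ with at most $H^{(\bar e+2)n}$ points. By Markov's inequality, with probability tending to 1, $\mathcal W\le H^{(\bar e+3)n}$ on the whole net. Also with probability tending to 1, the matrix with rows $\xi_{jl}$ has norm at most $3\sqrt{(D+1)w}$.

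The net point $(a',b')$ nearest to $(a,b)$ then satisfies $\sum(c_{jl}-c'_{jl})^2\le nH^{-2\bar e}$. Since $\eta_{kl}\ge H^{-\bar e}$,

$$\sum_j\sum_{l<k_j}(c'_{jl}/\eta_{k_jl})^2\le2\sum_jk_j+2n.$$

In $\mathcal W(a',b')$ keep only the term $k=k_j$ for retained pieces of positive order, and the term 1 for the others. Taking logarithms to base $H$ gives (4), because $D^2\ln M=o(\ln H)$.

Fix a realisation of $f$ with all the above properties.

*Part (a).* Let $\delta=(s-1)/3$, $B=w$, $\bar e=1+2\delta$, and

$$e_k=1+\delta\sum_{i=1}^k\frac1{i(1+\ln i)^2}\le\bar e\qquad(k\ge1).$$

Then $\tau\ge2\sigma\ln H$ for large $H$, and

$$u(k)=\sum_{i\le k}i\,(e_i-e_{i-1})=1+\delta\sum_{i\le k}(1+\ln i)^{-2}.$$

So (4) gives $\sum_j\min(k_j,\alpha)\le C_sn(1+\ln\alpha)^2$. Discard the pieces of order above $\alpha$, which eventually include those of order $D+1$. Theorem 2 applies with $\kappa_0=1$, $\kappa=C_s(1+\ln\alpha)^2$ and $\zeta=\kappa/\alpha$, and gives the stated bound.

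*Part (b).* Let $D$ grow so slowly that $\sigma\le H^{-D(D+1)-1}$. Take $B=\lceil w/\sqrt D\rceil$, $\bar e=D$ and $e_k=kD$. Then $u(k)=kD$, and (4) gives

$$\sum_jk_j\le\frac{D+4}{D-2}\,n=(1+o(1))\,n.$$

Discard the at most $2n/D$ pieces of order $D+1$, whose total length is $o(1/H)$. Theorem 2 applies with $\kappa=1$ and $\kappa_0=\zeta=0$. $\square$

Combining Claims 1 and 2 with the VC-bound [3, 4] identifies the critical exponent.

**Corollary 4** *Let $\sigma=H^{-s}$ and $0<\varepsilon<1$, and let $m(\varepsilon)$ be the least $m$ with $\epsilon^{wc}(m)\le\varepsilon$. If $s<1$, then $m(\varepsilon)=\Theta(w\ln H)$ for $MLP_1^n(w)$ and every normalised signal. If $s>1$, there are normalised signals with $m(\varepsilon)=O(w)$, even for $MLP^n(w)$. The constants depend only on $s$ and $\varepsilon$.*

### 3.3 A single polynomial curve

We return to the signal of [13]. Let $z=f(t)$, with $t$ uniform on $[0,1)$ and the coordinates of $f$ polynomials of degree at most $n$. To fix the scale, assume that for every unit vector $a$ the standard deviation of $a\cdot f(t)$ lies in $[A^{-n},A^n]$, where $A$ is a constant. This covers both the moment curve $(t,\dots,t^n)$ and the curve of orthonormal polynomials of degrees $1,\dots,n$. Constants below may depend on $A$.

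**Claim 3.** *(a) If $H\sigma^{1/n}\to0$, then $\epsilon^{wc}_\infty(\alpha)\le\Psi(1/(2\alpha))$ for all $\alpha>0$.*

*(b) If $H\sigma^{1/n}\to\infty$, then $\epsilon^{wc}(\lfloor\alpha w\rfloor)\to1$ for all $\alpha>0$.*

**Proof.** By Remez's inequality [5], a polynomial of degree at most $n$ bounded by $\tau$ on a subset of $[0,1]$ of length $\lambda$ is bounded by $(4/\lambda)^n\tau$ on $[0,1]$. Hence, for every unit vector $a$ and every $b$,

$$\mathrm{length}\{t\,;\,|a\cdot f(t)+b|\le\tau\}\le4A\tau^{1/n}.\tag{5}$$

For (a), let $\tau/(\sigma\sqrt n)\to\infty$ so slowly that $H\tau^{1/n}\to0$. Then Theorem 2 applies with $B=1$, $\kappa=1$ and $\kappa_0=\zeta=0$.

For (b), fix $\alpha$ and $\varepsilon$. We cut $[0,1)$ into $1/\ell$ equal intervals, choose one of them, $J$, uniformly, and build a random pair adapted to $J$. Let $t_0$ be the centre of $J$. For unit vectors $a$, the Taylor coefficients of $a\cdot(f(t)-f(t_0))$ at $t_0$ are bounded by $C^n$. After passing to subsequences, there are two cases.

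**Case 1: $\sigma^{1/n}$ is bounded below.** Let $E$ consist of the vectors $a$ for which $(t-t_0)^{\lceil n/2\rceil}$ divides $a\cdot(f(t)-f(t_0))$. Its dimension is $d=\lfloor n/2\rfloor+1\ge2$. If $\ell$ is a small enough constant, then on $J$

$$|\Pi(f(t)-f(t_0))|\le C^n\ell^{n/2}\le\sigma.$$

Lemma 3 with $L=1$ therefore yields an $(R,d,\ell/16,1/(\ell R))$-regular pair for any fixed large $R$ and all large $H$. Taking $R$ large in Theorem 1 settles this case.

**Case 2: $\sigma^{1/n}\to0$.** Choose a unit vector $a_0$ and a number $b_0$ with $a_0\cdot f+b_0$ proportional to $(t-t_0)^n$. Write $t=t_0+\frac\ell2\cos\vartheta$ on $J$. Take $c\sigma^{1/n}\le\ell\le2c\sigma^{1/n}$ with $c$ so small that

$$(a_0\cdot f+b_0)/\sigma=\rho\cos^n\vartheta,\qquad|\rho|\le1.$$

Then $\ell\to0$ and $H\ell\to\infty$.

Put $k=\lfloor(n+2)/4\rfloor\ge n/5$. Draw $\xi$ uniformly from $[-1,1]^{2k}$ and set

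$$q=k^{-1/2}\sum_{l=0}^{k-1}(\xi_l+\xi_{k+l}\cos k\vartheta)\cos l\vartheta.$$

This is a polynomial in $t$ of degree at most $n/2$, bounded on $[0,1]$ by $2|\xi|(4/\ell)^{n/2}$. So $q=a_q\cdot f+b_q$, where $a_q$ is linear in $\xi$ and $\sigma|a_q|\le(C\sqrt\ell)^n|\xi|$. Define the affine function

$$u(x)=(1-\sigma a_q\cdot a_0)\,\frac{a_0\cdot x+b_0}\sigma+a_q\cdot x+b_q.$$

Its gradient has length at least $1/\sigma$. By (5), the density of $u(x)$ is therefore at most $C_1\ell$ for a constant $C_1\ge1$.

Fix a large $\Lambda$, and write $g=g_0a_0+g_\perp$ with $g_\perp\perp a_0$. For $t\in J$ we have $u=g_0+P(\vartheta)$, where

$$P=\rho\cos^n\vartheta+q+\sigma a_q\cdot(g_\perp-a_0\rho\cos^n\vartheta).\tag{6}$$

When $|g_\perp|\le\Lambda\sqrt n$, the last term is linear in $\xi$ and bounded by $o(1)^n|\xi|$. Thus $P$ is a trigonometric polynomial of degree at most $5k$, with root mean square $\|P\|_2\le C$.

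Fix a large $R$ and put $\delta=Rv/(C_1\ell)$, which tends to 0. Cover $[-2\Lambda,2\Lambda]$ by at most $5\Lambda/\delta$ consecutive intervals of length $\delta$, and choose one of them, $\tilde I$, uniformly. Let $I$ be its initial subinterval of length $\delta/R$, and set

$$\tilde S=\{t\in J,\ |g_\perp|\le\Lambda\sqrt n,\ u\in\tilde I\},\qquad S=\tilde S\cap\{u\in I\}.$$

The density bound gives (A). At each $\vartheta$, Chebyshev's inequality gives $|P|\le4$ with probability at least $1/2$. Excluding inputs with $|g_0|>\Lambda$ or $|g_\perp|>\Lambda\sqrt n$, we get (B) with $\gamma=1/(10C_1\Lambda)$ and $\beta=2/\Lambda^2$.

It remains to prove (C) with $d=k$ for large $H$. Theorem 1, with first $\Lambda$ and then $R$ chosen large, will then finish the proof.

Fix $F$, $J$, $\tilde I$ and $g_\perp$ with $|g_\perp|\le\Lambda\sqrt n$. Let $\varphi$ be the standard Gaussian density and $\psi_0=1_I-R^{-1}1_{\tilde I}$. Writing $y$ for $g_0$, put $G(\vartheta,y)=F\,|\sin\vartheta|\,\varphi(y)$ and

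$$\bar D=\frac1{2\pi\delta}\int_0^{2\pi}\!\!\int G(\vartheta,y)\,\psi_0(y+P(\vartheta))\,dy\,d\vartheta.$$

Then $\int F\psi\,d\mu$ is $\pi Rv/(2C_1)$ times the integral of $\bar D$ over the admissible $g_\perp$. By the inequalities of Minkowski and Markov, it suffices to show that $\|\bar D\|_{L^k(\xi)}\to0$, uniformly in what has been fixed.

*Linearisation.* Let $h=\delta^{2/3}$ and

$$\mathcal A_\vartheta(b,b')=\frac1{h\delta}\int_0^h\!\!\int G(\vartheta+s/k,y)\,\psi_0(y+b+b's)\,dy\,ds,$$

so that $|\mathcal A_\vartheta|\le1$. The total variation of $\psi_0$ is at most 4, and $\|P''\|_2\le Ck^2$. Hence $\bar D$ differs by $O(h^2/\delta)=o(1)$ from the average over $\vartheta$ of

$$\frac1k\sum_{j=0}^{k-1}\mathcal A_{\vartheta_j}(Y_j),\qquad\vartheta_j=\vartheta+\frac{2\pi j}k,\quad Y_j=\Big(P(\vartheta_j),\frac{P'(\vartheta_j)}k\Big).\tag{7}$$

Since $\int\psi_0=0$, its Fourier transform satisfies $|\hat\psi_0(\nu)|\le\delta\min(1,2\pi\delta|\nu|)$. Plancherel's theorem, applied in $b$ and then in $b'$, gives

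$$\iint\mathcal A_\vartheta^2\,db\,db'\le\frac1{h^2\delta^2}\,\sup_\nu\frac{|\hat\psi_0(\nu)|^2}{|\nu|}\int_0^h\!\!\int G^2\,dy\,ds\le2\pi\delta^{1/3}.$$

So for fixed $\eta\in(0,1)$, the set $\Gamma_\vartheta=\{|\mathcal A_\vartheta|>\eta\}$ has area at most $\Delta=2\pi\delta^{1/3}/\eta^2$, which tends to 0.

*The law of $Y=(Y_j)$.* Group the Fourier coefficients of a trigonometric polynomial of degree at most $5k$ by their residues modulo $k$. This shows that its vector of values and scaled derivatives, as in (7), has length at most $C\sqrt k$ times its root mean square. Thus $|Y|\le C\sqrt k$. By (6), $Y$ is also affine in $\xi$. Its linear part is $\mathcal L+\mathcal L'$, where $\mathcal L$ comes from $q$, $\|\mathcal L\|\le C$ and $\|\mathcal L'\|\le o(1)^n$.

Suppose $|\sin k\vartheta|\ge\eta$. The substitution $\xi_l\mapsto\xi_l+\xi_{k+l}\cos k\vartheta$ for $l<k$ has determinant 1. It makes $\mathcal L$ block triangular, with diagonal blocks $V$ and $-\sin(k\vartheta)V$, where $V=(k^{-1/2}\cos l\vartheta_j)_{j,l}$.

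The numbers $\cos\vartheta_j$ are the $k$ distinct roots of $\mathsf T_k-\cos k\vartheta$, where $\mathsf T_k$ is the Chebyshev polynomial. The Vandermonde formula gives

$$(\det V)^2=4^{1-k}k^{-k}\prod_j|\mathsf T_k'(\cos\vartheta_j)|\ge(\eta/4)^k.$$

Hence $|\det\mathcal L|\ge(\eta^2/4)^k$, and the least singular value of $\mathcal L$ is at least $c_\eta^k$. For large $H$, adding $\mathcal L'$ reduces the absolute value of the determinant by a factor of at most $4^k$. So $Y$ has density at most $C_\eta^k$.

Bound the indicator of $\{|Y|\le C\sqrt k\}$ by $e^{C^2k-|Y|^2}$, and sum over subsets of the indices $j$. The probability that $Y_j\in\Gamma_{\vartheta_j}$ for at least $\eta k$ indices is then at most $(C'_\eta\Delta^\eta)^k$. Outside this event, (7) is at most $2\eta$ in absolute value, so its $L^k$ norm is at most $2\eta+o(1)$.

The angles with $|\sin k\vartheta|<\eta$ form a fraction at most $\eta$ of the circle. Therefore $\|\bar D\|_{L^k}\le3\eta+o(1)$. Since $\eta$ is arbitrary, (C) follows. $\square$

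These results locate both transitions but do not describe their interiors. We have not treated general signals when $\sigma=H^{-1-o(1)}$ and $\sigma H$ stays bounded, nor the single curve when $H\sigma^{1/n}$ has a finite positive limit. We also do not claim that the power of the logarithm in Claim 2(a) is optimal.

[^1]: Other targets reduce to this one. If the target is a network with $H_*\le H$ hidden units, the set on which a hypothesis agrees with it is computed by $H+H_*$ units, so the upper bounds apply with that width. If $H_*\le H/2$, the lower bounds hold for $MLP^n(w)$ with changed constants: use the remaining units to cover the sample, and negate the target outside the cover.

## References

[1] E. Barkai, D. Hansel, and I. Kanter. Statistical mechanics of a multilayered neural network. *Phys. Rev. Lett.*, **65**:2312–2315, 1990.

[2] E.B. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, **4**:193–215, 1988.

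[3] E.B. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, **1**:151–160, 1989.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM*, **36**:929–965, 1989.

[5] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer-Verlag, 1995.

[6] A. Carbery. Large sets with limited tube occupancy. *J. London Math. Soc.*, **79**:529–543, 2009.

[7] A. Cohen, C. Pohoata, and D. Zakharov. A new upper bound for the Heilbronn triangle problem. arXiv:2305.18253, 2023.

[8] M. Csikós, N.H. Mustafa, and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *J. Mach. Learn. Res.*, **20**(81), 2019.

[9] K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, pages 317–366. North-Holland, 2001.

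[10] A. Fathollah Pour and H. Ashtiani. Benefits of additive noise in composing classes with bounded capacity. arXiv:2206.07199, 2022.

[11] A.M. Frieze. On the independence number of random graphs. *Discrete Math.*, **81**:171–175, 1990.

[12] A. Kowalczyk. Counting function theorem for multi-layer networks. In *Proc. NIPS 6*, pages 375–382. Morgan Kaufmann, 1994.

[13] A. Kowalczyk and H. Ferrá. MLP can provably generalise much better than VC-bounds indicate. In *Proc. NIPS 9*. The MIT Press, 1997.

[14] W. Maass. Neural nets with superlinear VC-dimension. *Neural Computation*, **6**:877–884, 1994.

[15] J.G. Mauldon. Random division of an interval. *Proc. Cambridge Phil. Soc.*, **47**:331–336, 1951.

[16] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[17] K.F. Roth. On a problem of Heilbronn, II. *Proc. London Math. Soc.*, **25**:193–212, 1972.

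[18] A. Sakurai. Tighter bounds of the VC-dimension of three-layer networks. In *Proc. of the 1993 World Congress on Neural Networks*, 1993.
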